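# The Exact Separation Power of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph convolutional network (GCN) of Kipf and Welling is known to be weaker than the Weisfeiler–Leman (WL) test, but which inputs it can tell apart has remained undetermined. We answer this question for ReLU GCNs with biases and no skip connections, on all graphs and for all node features. Without features, a GCN is exactly the WL test with neighbor counts known up to one scale factor per component. In particular, it separates two connected graphs with equally many edges whenever the WL test does. With features, a GCN can lose information at one layer and recover it much later. We prove that its separation power eventually depends only on the parity of the depth, and we identify both limits. On $n$-node graphs of bounded degree, they are reached after $O(n\log n)$ layers, and $\Omega(n)$ layers can be necessary. As a consequence, we determine the functions that deep GCNs approximate and the connected graphs on which they are universal.

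## 1 Introduction

The GCN [1] is among the most widely used models for learning on graphs. Each layer multiplies the node features by the normalized adjacency matrix $\hat A$ and then applies one ReLU layer at every node. Kipf and Welling motivated it as a differentiable analogue of the WL test. It departs from that test in two ways: neighbors are weighted by their degrees, and a node mixes its own state with those of its neighbors without keeping a copy. In this paper, we determine exactly what these two changes cost.

**Message Passing and the WL Test.** Message-passing networks separate at most what the WL test separates, and suitable architectures attain this bound [2, 3]. Later work reduced the size or the feature dimension needed [4, 5, 6]. These constructions use unnormalized sums, so they do not apply to the GCN.

**Known Bounds for GCNs.** Xu et al. [2] model the GCN by mean aggregation, which separates no two nodes of a graph without features. Geerts, Mazowiecki and Pérez [7] analyze the symmetric normalization itself. They show that GCNs are bounded by the WL test, although they may be one round ahead of it (see also [8]). They also show that plain GCNs cannot simulate the test, and that an extra self-weight repairs this. To our knowledge, no exact description of the unmodified model was known.

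**Depth and Oversmoothing.** Repeated multiplication by $\hat A$ drives features toward its leading eigenspace [9]. Under a bound on the weights, GCNs therefore lose expressive power exponentially fast with depth [10]. This leaves the question of whether the loss is forced by the architecture.

**Contributions.** Our results are as follows.

- Without features, we characterize the nodes and graphs that GCNs separate. On connected graphs, the GCN together with the number of edges is exactly as strong as the WL test.
- On connected graphs with equally many nodes and edges, $T$ rounds of the test are matched by $T+O(\min\{n,\log n/(1-\lambda)\})$ layers, where $1-\lambda$ is the spectral gap. The worst-case overhead is $\Theta(n)$.
- With arbitrary features, we show that deep GCNs compute color refinement on an explicit bipartite graph. Compared with the WL test, they lose only the scale of the degrees, the part of the features in $\ker\hat A$, and the link between odd and even layers.
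- We describe the uniform closure of deep GCNs. It does not shrink with depth. On a connected graph, it contains all continuous maps if and only if $A+I$ is invertible and the WL test gives all nodes different colors.

## 2 Preliminary

Let $G=(V,E)$ be a finite simple undirected graph, possibly disconnected, with $n$ nodes and adjacency matrix $A$. Put
$$
B=A+I,\qquad d=B\mathbf 1,\qquad D=\operatorname{diag}(d),\qquad \hat A=D^{-1/2}BD^{-1/2}.
$$
Thus the degree $d_v$ counts $v$ itself. Let $\Delta=\Delta(G)=\max_v d_v$, and let $\Delta_v$ be the largest degree in the component of $v$. We define the *relative degree* $\delta$ and the symmetric *scaled adjacency matrix* $S$ by
$$
\delta_v=d_v/\Delta_v,\qquad S_{uv}=B_{uv}/\Delta_v .
$$
They satisfy
$$
S\mathbf 1=\delta,\qquad \hat A=\operatorname{diag}(\delta)^{-1/2}\,S\,\operatorname{diag}(\delta)^{-1/2}. \tag{1}
$$
We call $G$ *balanced* if $\Delta_v=\Delta$ for all $v$. Every connected graph is balanced. Products and powers of vectors are taken entrywise.

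**Definition 1 (GCNs and Separation).** An $L$-layer GCN maps features $X=X^{(0)}\in\mathbb R^{n\times N_0}$ to $X^{(L)}$, where
$$
X^{(l)}=\operatorname{ReLU}\big(\hat AX^{(l-1)}W_l+\mathbf 1b_l^\top\big),\qquad W_l\in\mathbb R^{N_{l-1}\times N_l},\quad b_l\in\mathbb R^{N_l}.
$$
It *separates two nodes* if their rows of $X^{(L)}$ differ. It *separates two graphs* if the sums of the rows differ. A graph *without features* has $X=\mathbf 1$.

We compare different graphs, or different features on one graph, by taking the disjoint union. This does not change the output at any node.

An *algebra* is a linear subspace of $\mathbb R^V$ that contains $\mathbf 1$ and is closed under products. Equivalently, it is the space of all vectors that are constant on the *classes* of some partition of $V$. It is therefore closed under applying any function entrywise. We write $\operatorname{alg}(\cdot)$ for the generated algebra, and say that an algebra contains a matrix if it contains its columns.

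**Definition 2 (Color Refinement).** For a symmetric matrix $M$, let $\mathcal C(M,X)$ be the smallest $M$-invariant algebra containing $X$. Its classes are the stable colors of color refinement with edge weights $M$ and initial colors $X$. The WL test is the iteration $\mathcal C_0=\operatorname{alg}(X)$, $\mathcal C_{t+1}=\operatorname{alg}(\mathcal C_t,B\mathcal C_t)$, whose limit is $\mathcal C(B,X)$.

An algebra separates two nodes if they lie in different classes. An algebra on $G\sqcup H$ separates $G$ from $H$ if some class has different numbers of nodes in the two graphs. Equivalently, one of its vectors has different sums over $G$ and $H$.

The corresponding iteration for GCNs is
$$
\mathcal F_1=\operatorname{alg}(\hat AX),\qquad \mathcal F_{l+1}=\operatorname{alg}(\hat A\mathcal F_l). \tag{2}
$$

**Lemma 1.** *The output of every $L$-layer GCN lies in $\mathcal F_L$, and there is an $L$-layer GCN of width at most $n$ whose output columns span $\mathcal F_L$. Hence $L$-layer GCNs separate exactly the nodes and graphs that $\mathcal F_L$ separates.*

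**Remark 1.** Applied to a disjoint union, Lemma 1 gives one network for any finite family of inputs. Unlike the WL test, the iteration (2) discards the previous algebra, so $\mathcal F_{l+1}$ need not contain $\mathcal F_l$.

All proofs are given in the appendix.

## 3 Separation Power of GCNs without Node Features

In this section $X=\mathbf 1$. We show that the normalization hides only one number per component.

**Exact Characterization.**

**Theorem 1.** *For every graph without features, $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, and*
$$
\mathcal F_L=\mathcal C(S,\mathbf 1)\qquad\text{for all }L\ge n .
$$

Let $G[K_a]$ be the graph obtained by replacing each node of $G$ by an $a$-clique and each edge by a complete bipartite graph. Let $b\cdot G$ denote $b$ disjoint copies of $G$.

**Corollary 1.** *Let $G$ and $H$ be connected graphs without features.*

*(i) Some GCN separates two given nodes of $G$ if and only if the WL test does.*

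*(ii) If $G$ and $H$ have equally many edges, some GCN separates them if and only if the WL test does.*

*(iii) In general, let $a=\Delta(H)$ and $b=\Delta(G)$. Some GCN separates $G$ from $H$ if and only if the WL test separates $b\cdot G[K_a]$ from $a\cdot H[K_b]$.*

Theorem 1 rests on the following lemma.

**Lemma 2.** *An algebra is $\hat A$-invariant if and only if it is $S$-invariant. Every such algebra contains $\delta$.*

**Outline for the proof of Theorem 1.** The algebras $\mathcal F_l$ increase to the smallest $\hat A$-invariant algebra. This algebra contains the projection of $\mathbf 1$ onto the leading eigenspace, which is a multiple of $\sqrt d$ on each component. The vector that causes oversmoothing thus reveals the relative degrees, and later layers can use them to undo the normalization.

**Number of Layers.** The next theorem bounds the time this takes.

**Theorem 2.** *(i) Let $G$ and $H$ be connected graphs without features, each with $n\ge2$ nodes and with equally many edges. Let $\lambda<1$ be the largest modulus of an eigenvalue other than $1$ of their normalized adjacency matrices, and put*
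$$
\tau=\min\left\{2n,\ 1+\left\lfloor \frac{\ln(4n^2)}{1-\lambda}\right\rfloor\right\}.
$$
*If $T$ rounds of the WL test separate two nodes of $G$, or separate $G$ from $H$, then so does a GCN with $T+\tau$ layers.*

*(ii) For every $k\ge5$ there are two connected graphs with $n=6k+6$ nodes, equally many edges and $\Delta=9$ that one round of the WL test separates, but that no GCN with at most $n/12-2$ layers separates.*

**Remark 2.** The biases are needed. If $X=\mathbf 1$ and all $b_l=0$, then every column of $X^{(L)}$ is a multiple of the positive vector $\hat A^L\mathbf 1$.

## 4 Separation Power of GCNs with Node Features

With features, the algebras $\mathcal F_l$ are no longer nested, even along layers of equal parity (Section 6). Their limit is described by a pair of algebras.

**Definition 3 (Odd and Even Colors).** A pair of algebras $(\mathcal P,\mathcal Q)$ is *$M$-closed* if $M\mathcal P\subseteq\mathcal Q$ and $M\mathcal Q\subseteq\mathcal P$. Let $(\mathcal F_{\rm odd},\mathcal F_{\rm even})$ be the smallest $S$-closed pair whose first member contains $\hat AX$.

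The smallest pair exists because the conditions are preserved by intersections. It can be computed as follows. Take two copies of $V$, and join $u$ in the first to $v$ in the second with weight $S_{uv}$. Color the first copy by the rows of $\hat AX$ and the second by one new color. After color refinement, the colors on the two copies are the classes of $\mathcal F_{\rm odd}$ and $\mathcal F_{\rm even}$.

**Theorem 3.** *Let $G$ be any graph and $X$ any real feature matrix.*

*(i) We have $\mathcal F_L\subseteq\mathcal F_{\rm odd}$ for odd $L$, and $\mathcal F_L\subseteq\mathcal F_{\rm even}$ for even $L$.*

*(ii) Equality holds for every*
$$
L\ \ge\ L_0:=n+n\Delta^4\ln n .
$$
*If $G$ is balanced, $\Delta^4$ can be replaced by $\Delta^2$.*

*In particular, some GCN separates two nodes, or two graphs, if and only if $\mathcal F_{\rm odd}$ or $\mathcal F_{\rm even}$ separates them.*

For bounded degree, $L_0$ is optimal up to the factor $\ln n$, by Corollary 1(ii) and Theorem 2(ii). Theorem 3 rests on two lemmas.

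**Lemma 3.** *There is an $l\le L_0$ with $\mathcal F_{l+2}\subseteq\mathcal F_l$. If $G$ is balanced, this holds with the smaller value of $L_0$.*

**Lemma 4.** *If $\mathcal F_{l+2}\subseteq\mathcal F_l$, then equality holds in Theorem 3(i) for every $L\ge l$.*

**Outline for the proof of Theorem 3.** Choose a random edge, and consider the mutual information between one endpoint and the class of the other. Once the relative degrees are known, this quantity never decreases. It increases by a definite amount whenever $\mathcal F_{l+2}\not\subseteq\mathcal F_l$, and it is at most $\ln n$. This gives Lemma 3. From that layer on, the algebras are invariant under $\hat A^2$, and hence under its pseudoinverse. The pseudoinverse restores the features that earlier layers discarded, which gives Lemma 4.

## 5 Comparison with Other Architectures

### 5.1 Deep GCNs vs Shallow GCNs

Fix a connected graph $G$ and a compact set $K\subset\mathbb R^{n\times N_0}$. Let $\mathcal G_L$ be the uniform closure of the maps $K\to\mathbb R^V$, $X\mapsto X^{(L)}w$, over all $L$-layer GCNs and all vectors $w$.

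Write $(X,v)\sim_L(X',v')$ if $v$ and $v'$ share a class of $\mathcal F_L$ on $G\sqcup G$. Here $v$ lies in the first copy, which carries $X$, and $v'$ lies in the second, which carries $X'$. Put $L_1=2n+2n\Delta^2\ln(2n)$. For $L\ge L_1$, Theorem 3 describes $\sim_L$ explicitly.

**Theorem 4.** *A continuous map $f:K\to\mathbb R^V$ belongs to $\mathcal G_L$ if and only if $f(X)_v=f(X')_{v'}$ whenever $(X,v)\sim_L(X',v')$. If $L\ge L_1$, then $\mathcal G_l\subseteq\mathcal G_L$ for every $l$ of the same parity as $L$.*

A deep GCN can therefore imitate every shallower GCN of the same parity. The decay proved in [10] depends on the bound on the weights.

### 5.2 GCNs vs General Message-Passing Networks

General message-passing networks attain $\mathcal C(B,X)$ [2, 3]. The next theorem gives conditions under which GCNs do the same.

**Theorem 5.** *Let $G$ be balanced. Then*
$$
\mathcal F_{\rm odd},\ \mathcal F_{\rm even}\ \subseteq\ \mathcal C(B,\hat AX)\ \subseteq\ \mathcal C(B,X).
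$$
*The last inclusion is an equality if $B$ is invertible. Moreover, $\mathcal F_{\rm odd}=\mathcal F_{\rm even}=\mathcal C(B,\hat AX)$ in each of the following cases:*

*(a) there is no $\mu\ne0$ such that both $\mu$ and $-\mu$ are eigenvalues of $\hat A$;*

*(b) adjacent nodes always lie in different classes of $\mathcal C(B,\mathbf 1)$;*

*(c) the features have the form $X=[X_0,\hat AX_0]$.*

When $B$ is invertible, $\hat AX$ has distinct rows for almost every $X$. The remaining loss is then a symmetry.

**Proposition 1.** *Let $G$ be connected, let $B$ be invertible, and let $\hat AX$ have distinct rows. Then no GCN separates $(G,X)$ from $(G,X')$ if and only if $X'=RX$ for a permutation matrix $R$ such that $BRB^{-1}$ is also a permutation matrix.*

Automorphisms of $G$ are the case $BRB^{-1}=R$. The group in Proposition 1 can be strictly larger (Section 6).

### 5.3 GCNs vs Fully Connected Networks

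Fully connected ReLU networks approximate every continuous map on a compact set [11]. We call GCNs *universal on $G$* if, for every $N_0$ and every compact $K$, the union $\bigcup_L\mathcal G_L$ is dense in $C(K,\mathbb R^V)$.

**Theorem 6.** *GCNs are universal on a connected graph $G$ if and only if $A+I$ is invertible and the WL test without features gives all nodes different colors. In that case $\mathcal G_L=C(K,\mathbb R^V)$ for every $L\ge L_1$.*

**Remark 3.** With probability tending to one, a uniformly random graph on $n$ nodes is connected, has distinct WL colors [12], and has invertible $A+I$ [13]. Hence GCNs are universal on almost every graph.

## 6 Examples

The first three examples show that each of the three losses occurs.

**Scale.** Let $G_0$ be a triangle with one pendant node. Let $G$ be a hexagon with pendant nodes at two opposite vertices, and let $H=G_0[K_2]$. Both graphs are connected and irregular, and both have 8 nodes. They have 8 and 20 edges, respectively. Each maps two-to-one onto $G_0$, and without features every node receives the GCN output of its image. No GCN separates them.

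**Kernel.** On the 6-cycle, the features $(1,0,0,1,0,0)^\top$ and $\frac13\mathbf 1$ have the same image under $\hat A$. No GCN separates them.

**Parity.** The prism consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the edges $a_ib_i$. Its matrix $B$ has eigenvalues $4,2,1,1,-1,-1$, so it is invertible. Let $R$ exchange $b_1$ and $b_2$, and let $R'$ exchange $a_1$ and $a_2$. Then $BR=R'B$. Consequently, no GCN separates the prism with $a_1,b_1$ marked from the prism with $a_1,b_2$ marked. One round of the WL test does.

Marking only $a_1$ gives the partitions in Table 1. The two limits are incomparable, so the parity condition in Theorem 4 is necessary.

*Table 1: Classes of $\mathcal F_L$ on the prism with $a_1$ marked.*

| Depth $L$ | Classes |
|---|---|
| $1$ | $\{a_1,a_2,a_3,b_1\},\ \{b_2,b_3\}$ |
| $2,4,6,\dots$ | $\{a_1\},\ \{a_2,a_3\},\ \{b_1,b_2,b_3\}$ |
| $3,5,7,\dots$ | $\{a_1,a_2,a_3\},\ \{b_1\},\ \{b_2,b_3\}$ |

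**Forgetting and Recovery.** Take the cycle on $0,\dots,n-1$, where $n\ge8$ is even and not divisible by 3. Then $\hat A$ is invertible, so we can choose $X$ with $(\hat AX)_v=v\bmod3$. For $1\le v\le n-2$, the nodes $v-1,v,v+1$ carry each residue once. By induction, the nodes $l-1,\dots,n-l$ share a class of $\mathcal F_l$ for $l\ge2$. The two middle nodes are thus separated at depth 1 and at no depth from 2 to $n/2$. By Theorem 3, they are separated again at every large odd depth.

## 7 Related Work

**Expressivity of GCNs.** The closest work is [7], which compares GCNs with the WL test round by round and changes the architecture to close the gap. We keep the architecture and allow more layers. Cong et al. [14] argue by counting computation trees that depth benefits GCNs. Magner et al. [15] relate the ability of norm-bounded GCNs to distinguish random graph models to the degree profiles of those models. For graphs without features, Bravo et al. [6] use the unnormalized matrix $A+I$ with no separate self-weight. Our networks grow with the input size, as ReLU networks with sum aggregation also must in order to match the WL test [4, 16].

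**Techniques.** We view a layer as a nodewise map applied after the change of variables $X\mapsto\hat AX$, and we use the fixed vector $\sqrt d$ of $\hat A$. Both devices are standard, and Chen, Wang and Xiong [17] use them to construct GCNs with many linear regions. It is classical that the Perron vector of a connected graph is constant on the cells of an equitable partition [18]. The passage from separation to approximation in Theorem 4 follows the Stone–Weierstrass method of [19, 8]. Goles and Olivos [20] proved that symmetric threshold networks have eventual period at most two, and Theorem 3 is an analogue for partitions. The permutations in Proposition 1 are two-fold automorphisms [21] of the graph with loops added.

## 8 Discussion

We have determined the separation power of GCNs with biases, and the functions that they approximate at large depth. The results concern exact arithmetic and unrestricted weights, and they do not show that training finds the separating networks.

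Three questions remain. 1) With features, we do not know whether $O(n)$ layers always suffice. Our bound has an extra logarithm and depends on the degree. 2) We have not bounded the weights or the precision needed to recover the degrees. 3) By Remark 2, GCNs without biases behave differently, and we have not characterized them in the presence of features.

## Appendix A. Proofs for GCNs without Node Features

Throughout the appendix, $\operatorname{vol}=\sum_vd_v=n+2|E|$, the indicator vector of a set $a$ is $\mathbf 1_a$, and
$$
\mathcal Z_0=\mathbb R\mathbf 1,\qquad \mathcal Z_{l+1}=\operatorname{alg}(\hat A\mathcal Z_l).
$$
When $X=\mathbf 1$, we have $\mathcal F_l=\mathcal Z_l$ for $l\ge1$.

### A.1 Proof of Theorem 1

*Proof of Lemma 1.* We have $\hat AX^{(0)}\in\mathcal F_1$. If $X^{(l-1)}$ lies in $\mathcal F_{l-1}$, then $\hat AX^{(l-1)}$ lies in $\mathcal F_l$. The rest of a layer acts row by row, so $X^{(l)}$ lies in $\mathcal F_l$ by induction.

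For the second claim, suppose that $l=1$ or that the columns of $X^{(l-1)}$ span $\mathcal F_{l-1}$. The classes of $\mathcal F_l$ are then the sets of nodes with equal rows in $\hat AX^{(l-1)}$. Let there be $k\le n$ classes. For generic $w$, the vector $y=\hat AX^{(l-1)}w$ takes distinct values $\theta_1<\dots<\theta_k$ on them. Choose $\theta_0<\theta_1$. The vectors $\operatorname{ReLU}(y-\theta_{j-1}\mathbf 1)$, $1\le j\le k$, are computed by one layer. Their values on the classes form a triangular matrix with positive diagonal, so they span $\mathcal F_l$. ∎

*Proof of Lemma 2.* An $S$-invariant algebra contains $S\mathbf 1=\delta$, and hence $\delta^{-1/2}$. By (1), it is $\hat A$-invariant.

Conversely, let $\mathcal P$ be $\hat A$-invariant. Since $\hat A$ is symmetric, the orthogonal projection onto $\ker(\hat A-I)$ is a polynomial in $\hat A$. So $\mathcal P$ contains the projection $p$ of $\mathbf 1$. By the Perron–Frobenius theorem, this kernel is spanned by the vectors $\sqrt d\,\mathbf 1_C$, where $C$ ranges over the components. Hence $p$ is a positive multiple of $\sqrt d$ on each component.

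Let $q_v$ be the maximum of $p$ on the component of $v$. For every $\theta$, the vector $\hat A^n\mathbf 1_{\{p\ge\theta\}}$ belongs to $\mathcal P$. Since $\hat A$ is nonnegative with positive diagonal, the support of this vector is the union of the components that meet $\{p\ge\theta\}$. That union is $\{q\ge\theta\}$. Thus $\mathbf 1_{\{q\ge\theta\}}\in\mathcal P$ for all $\theta$, so $q\in\mathcal P$. It follows that $\delta=(p/q)^2\in\mathcal P$. By (1), $\mathcal P$ is $S$-invariant. ∎

*Proof of Theorem 1.* We have $\mathcal Z_0\subseteq\mathcal Z_1$, and the map $\mathcal P\mapsto\operatorname{alg}(\hat A\mathcal P)$ preserves inclusions. So the sequence $\mathcal Z_l$ increases. It is constant as soon as two consecutive terms agree, and its dimensions lie between $1$ and $n$. Hence it is constant from $l=n-1$ on, and $\mathcal Z_{n-1}$ is $\hat A$-invariant. By induction, every $\hat A$-invariant algebra contains every $\mathcal Z_l$. Together with Lemma 2, this gives
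$$
\mathcal Z_l=\mathcal C(\hat A,\mathbf 1)=\mathcal C(S,\mathbf 1)\ni\delta\qquad\text{for all }l\ge n-1, \tag{3}
$$
which proves the theorem. ∎

### A.2 Proof of Corollary 1

On a balanced graph $S=B/\Delta$, so $\mathcal C(S,\mathbf 1)=\mathcal C(B,\mathbf 1)$. This proves (i). It also shows that GCNs and the WL test agree on any two graphs whose disjoint union is balanced.

(ii) It suffices to show that $\Delta(G)=\Delta(H)$ whenever one of the two methods fails. If the WL test fails, the degree sequences agree. If all GCNs fail, then $\mathbf 1$ and $\delta$ have equal sums over $G$ and $H$, by (3). The first equality shows that the numbers of nodes agree, so $\operatorname{vol}(G)=\operatorname{vol}(H)$. The second reads $\operatorname{vol}(G)/\Delta(G)=\operatorname{vol}(H)/\Delta(H)$.

(iii) The normalized adjacency matrix of $G[K_a]$ is $\hat A\otimes J_a/a$, where $J_a$ is the all-ones matrix. So every GCN gives each copy of a node the output of that node in $G$. Passing from $G$ and $H$ to $b\cdot G[K_a]$ and $a\cdot H[K_b]$ therefore multiplies both output sums by $ab$. Every component of the new graphs has maximum degree $ab$, so their union is balanced. ∎

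### A.3 Proof of Theorem 2

*Proof of (i).* For the statement on nodes, we work on $G$. For the statement on graphs, we work on $G\sqcup H$ and assume that $\mathcal Z_{T+\tau}$ does not separate $G$ from $H$. In both cases it suffices to prove $\mathcal C_T\subseteq\mathcal Z_{T+\tau}$.

We first show that $d\in\mathcal Z_\tau$. If $\tau=2n$, then $\delta\in\mathcal Z_\tau$ by (3). The graph is balanced, by connectivity in the first case and by the argument for Corollary 1(ii) in the second. So $d=\Delta\delta\in\mathcal Z_\tau$.

Otherwise, $\lambda^\tau\le e^{-(1-\lambda)\tau}<1/(4n^2)$. Let $x=\hat A^\tau\mathbf 1\in\mathcal Z_\tau$. On each of the connected graphs, let $\varphi=\sqrt{d/\operatorname{vol}}$, which is a unit vector. The restriction of $x$ to that graph equals $\alpha\varphi+e$, where
$$
\alpha=\langle\mathbf 1,\varphi\rangle\ge1,\qquad e\perp\varphi,\qquad \|e\|\le\sqrt n\,\lambda^\tau .
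$$
Let $\rho$ be the norm of this restriction. Its angle with $\varphi$ has tangent $\|e\|/\alpha$, so at every node
$$
\left|x_v/\rho-\sqrt{d_v/\operatorname{vol}}\right|\le\sqrt n\,\lambda^\tau<\tfrac14n^{-3/2}.
$$
In the case of two graphs, $\operatorname{vol}$ is the same for both. So is $\rho$, because $x^2\in\mathcal Z_{T+\tau}$ has equal sums over them. Distinct degrees have square roots at least $1/(2\sqrt n)$ apart, and $\operatorname{vol}\le n^2$. Distinct values of $\sqrt{d_v/\operatorname{vol}}$ are thus at least $\frac12n^{-3/2}$ apart. Hence $x_u=x_v$ implies $d_u=d_v$, and $d\in\mathcal Z_\tau$.

Now $\mathcal C_0\subseteq\mathcal Z_\tau$. If $\mathcal C_j\subseteq\mathcal Z_{\tau+j}$ and $f\in\mathcal C_j$, then both $f$ and $Bf=\sqrt d\cdot\hat A(\sqrt d\,f)$ belong to $\mathcal Z_{\tau+j+1}$. By induction, $\mathcal C_T\subseteq\mathcal Z_{\tau+T}$. ∎

*Proof of (ii).* To a word $s_1\cdots s_r$ of positive integers, associate a chain of cliques of sizes $s_1,\dots,s_r$ in which consecutive cliques are completely joined. Put $s_i=0$ outside $1\le i\le r$. A node of clique $i$ has degree $s_{i-1}+s_i+s_{i+1}$.

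Fix an $L$-layer GCN. Its output at such a node depends only on the window $s_{i-L-1}\cdots s_{i+L+1}$. If the window is constant, every aggregation involved is an average of equal vectors. The output is then the output $z$ of the network on an isolated node, whatever the constant is.

Let $G$ and $H$ be the chains of the words
$$
1^k\,2^{k+3}\,3^k\qquad\text{and}\qquad 1^{k+3}\,2^k\,3^{k+1}.
$$
Both arise from $1^k2^k3^k$ by lengthening runs. Lengthening a run of the letter $s$ by one adds $s$ nodes of degree $3s$ and preserves the rest of the degree sequence. Each graph therefore gains 6 nodes and volume 36. So both have $6k+6$ nodes, equally many edges and $\Delta=9$. The graph $H$ has three more nodes of degree 9, so one round of the WL test separates them.

The condition $L\le n/12-2$ means $2L+3\le k$, so each run is at least as long as a window. Lengthening a run then adds one constant window and preserves the multiset of the other windows. The output sums of $G$ and $H$ both equal that of $1^k2^k3^k$ plus $6z$. ∎

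## Appendix B. Proofs for GCNs with Node Features

We first note that *a pair of algebras is $S$-closed if and only if it is $\hat A$-closed*. Indeed, if $(\mathcal P,\mathcal Q)$ is closed under one of these matrices, then $\mathcal P\cap\mathcal Q$ is invariant under it and contains $\delta$ by Lemma 2. By (1), the pair is closed under the other matrix too.

*Proof of Theorem 3(i).* We have $\mathcal F_1\subseteq\mathcal F_{\rm odd}$ by definition. The pair $(\mathcal F_{\rm odd},\mathcal F_{\rm even})$ is $\hat A$-closed, so the claim follows from (2) by induction. ∎

*Proof of Lemma 3.* Since $\mathcal Z_0\subseteq\mathcal F_1$, induction gives $\mathcal Z_{l-1}\subseteq\mathcal F_l$. By (3), $\delta\in\mathcal F_l$ for all $l\ge n$. Let
$$
P=D^{-1}B=\operatorname{diag}(\delta)^{-1/2}\hat A\operatorname{diag}(\delta)^{1/2}.
$$
For $l\ge n$, we have $\delta^{1/2}\mathcal F_l=\mathcal F_l$, so $P\mathcal F_l=\delta^{-1/2}\hat A\mathcal F_l$. Since also $\delta\in\mathcal F_{l+1}$,
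$$
\mathcal F_{l+1}=\operatorname{alg}(\delta,P\mathcal F_l)\qquad(l\ge n). \tag{4}
$$

Let $(U,U')$ be uniform among the $\operatorname{vol}$ ordered pairs with $B_{UU'}=1$. Its law is invariant under exchanging the coordinates, and
$$
\Pr(U=v)=d_v/\operatorname{vol},\qquad \Pr(U'\in a\mid U=v)=(P\mathbf 1_a)_v .
$$
Let $c_l(v)$ be the class of $v$ in $\mathcal F_l$, and consider the mutual information
$$
I_l=I\big(c_l(U');U\big)\in[0,\ln n].
$$

Fix $l\ge n$. By (4), the conditional law of $c_l(U')$ given $U$ depends only on $c_{l+1}(U)$. Using this and then the symmetry of $(U,U')$, we obtain
$$
I_l=I\big(c_l(U');c_{l+1}(U)\big)=I\big(c_{l+1}(U');c_l(U)\big).
$$
The chain rule now gives
$$
I_{l+1}-I_l=I\big(c_{l+1}(U');U\mid c_l(U)\big)=\sum_v\frac{d_v}{\operatorname{vol}}\operatorname{KL}\big(\pi_v\,\|\,\bar\pi_{c_l(v)}\big), \tag{5}
$$
where $\pi_v$ and $\bar\pi_c$ are the laws of $c_{l+1}(U')$ given $U=v$ and given $c_l(U)=c$.

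Suppose that $\mathcal F_{l+2}\not\subseteq\mathcal F_l$. Since $\delta\in\mathcal F_l$, (4) provides a class $a$ of $\mathcal F_{l+1}$ with $P\mathbf 1_a\notin\mathcal F_l$. So some class $c$ of $\mathcal F_l$ contains nodes $u,v$ with $\pi_u(a)\ne\pi_v(a)$. Keep only these two terms of (5), and apply Pinsker's inequality in the form $\operatorname{KL}(\pi\|\bar\pi)\ge2(\pi(a)-\bar\pi(a))^2$. Minimizing over $\bar\pi_c(a)$ yields
$$
I_{l+1}-I_l\ \ge\ \frac2{\operatorname{vol}}\cdot\frac{d_ud_v}{d_u+d_v}\,\big(\pi_u(a)-\pi_v(a)\big)^2. \tag{6}
$$
The two probabilities are distinct multiples of $1/d_u$ and $1/d_v$, so they differ by at least $1/(d_ud_v)$. As $\operatorname{vol}\le n\Delta$, the right side of (6) is at least $1/(n\Delta^4)$.

If this happened for every integer $l$ from $n$ to $n+\lfloor n\Delta^4\ln n\rfloor$, then $I_l$ would increase by more than $\ln n$, which is impossible. This proves the general bound.

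If $G$ is balanced, then $\delta_u=\delta_v$ implies $d_u=d_v$. The probabilities then differ by at least $1/d_u$, so the right side of (6) is at least $1/(n\Delta^2)$. The same count gives the smaller bound. ∎

*Proof of Lemma 4.* The map $\mathcal P\mapsto\operatorname{alg}(\hat A\mathcal P)$ preserves inclusions, so $\mathcal F_{L+2}\subseteq\mathcal F_L$ for every $L\ge l$. Fix such an $L$. Then
$$
\hat A\mathcal F_L\subseteq\mathcal F_{L+1},\qquad \hat A\mathcal F_{L+1}\subseteq\mathcal F_{L+2}\subseteq\mathcal F_L .
$$
So $(\mathcal F_L,\mathcal F_{L+1})$ is $\hat A$-closed, and hence $S$-closed.

Let $j$ be the odd member of $\{L,L+1\}$, and let $j'$ be the even member. The algebra $\mathcal F_j$ is $\hat A^2$-invariant, and it contains $\hat A^jX$ by (2). Since $j-1$ is even, there is a polynomial $g$ with $g(\mu^2)=\mu^{-(j-1)}$ for every nonzero eigenvalue $\mu$ of $\hat A$. As $\hat A$ is symmetric, $g(\hat A^2)\hat A^j=\hat A$. Therefore $\mathcal F_j$ contains $\hat AX$.

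By minimality, $\mathcal F_{\rm odd}\subseteq\mathcal F_j$ and $\mathcal F_{\rm even}\subseteq\mathcal F_{j'}$. Theorem 3(i) gives the reverse inclusions. ∎

*Proof of Theorem 3(ii).* Combine Lemmas 3 and 4. The last statement of the theorem follows from Lemma 1. ∎

## Appendix C. Proofs for the Comparisons

### C.1 Proof of Theorem 4

Regard $\mathcal G_L$ as a subset of $C(K\times V)$. Networks can be placed side by side, so it is a closed linear subspace. It contains the constants because of the biases.

Let $f_1$ and $f_2$ be computed by $L$-layer networks, and place their first $L-1$ layers side by side. Then $f_1f_2$ is a continuous function of the row $(\hat AX^{(L-1)})_v$, which ranges over a compact set. Networks with one hidden ReLU layer approximate every continuous function uniformly on compact sets [11], so $f_1f_2\in\mathcal G_L$. Taking limits, $\mathcal G_L$ is closed under products.

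By the Stone–Weierstrass theorem, $\mathcal G_L$ consists of all continuous functions that agree on every pair of points it does not separate. By Lemma 1, these are the pairs related by $\sim_L$.

The graph $G\sqcup G$ is balanced and has $2n$ nodes. For $L\ge L_1$ and $l\equiv L\pmod 2$, Theorem 3 gives $\mathcal F_l\subseteq\mathcal F_L$ for all $X,X'$. So $\sim_L$ implies $\sim_l$, and $\mathcal G_l\subseteq\mathcal G_L$. ∎

### C.2 Proof of Theorem 5

Since $G$ is balanced, Lemma 2 shows that $B$, $S$ and $\hat A$ have the same invariant algebras. They also have the same closed pairs. Put $\mathcal C=\mathcal C(B,\hat AX)$. The pair $(\mathcal C,\mathcal C)$ is closed and contains $\hat AX$, which gives the first inclusions. The last inclusion holds because $\mathcal C(B,X)$ contains $\hat AX$. If $B$ is invertible, then $\hat A^{-1}$ is a polynomial in $\hat A$. So $\mathcal C$ contains $X$, and equality holds.

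It remains to show, in each case, that $\mathcal F_{\rm odd}$ and $\mathcal F_{\rm even}$ are invariant and contain $\hat AX$. Both algebras are $\hat A^2$-invariant. If they are equal, the claim is immediate.

(a) The map $\mu\mapsto\mu^2$ is injective on the spectrum, so $\hat A$ is a polynomial in $\hat A^2$. Both algebras are thus $\hat A$-invariant. The algebra $\mathcal F_{\rm even}$ contains $\hat A^2X$. It therefore contains $\hat AX=h(\hat A)\hat A^2X$, where $h$ is a polynomial with $h(\mu)=1/\mu$ at the nonzero eigenvalues.

(b) The intersection $\mathcal F_{\rm odd}\cap\mathcal F_{\rm even}$ is invariant, so it contains $\mathbf 1_c$ for every class $c$ of $\mathcal C(B,\mathbf 1)$. These classes are independent sets, so every vector $f$ satisfies
$$
f=\sum_c\mathbf 1_c\cdot B(\mathbf 1_cf).
$$
If $f$ lies in one of the two algebras, the right side lies in the other. Hence they are equal.

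(c) The algebra $\mathcal F_{\rm odd}$ contains $\hat AX_0$ and $\hat A^2X_0$. So $\mathcal F_{\rm even}$ contains $\hat A^2X_0$ and $\hat A^3X_0$. As in the proof of Lemma 4, it then contains $\hat AX_0$, and hence $\hat AX$. The exchanged pair $(\mathcal F_{\rm even},\mathcal F_{\rm odd})$ thus satisfies the conditions of Definition 3. By minimality, the two algebras are equal. ∎

### C.3 Proof of Proposition 1

Suppose that $X'=RX$ and $BR=R'B$ for permutation matrices $R,R'$. Transposing and rearranging gives $BR'=RB$. Applying both identities to $\mathbf 1$ shows that $R$ and $R'$ fix $d$. Hence $\hat AR=R'\hat A$ and $\hat AR'=R\hat A$. By induction, the output on $X'$ is $R'X^{(L)}$ for odd $L$ and $RX^{(L)}$ for even $L$. The output sums agree. This direction needs no assumption on $X$.

Conversely, suppose that no GCN separates the two inputs, and work on $G\sqcup G$. By Theorem 3, each class of $\mathcal F_{\rm odd}$ and of $\mathcal F_{\rm even}$ has equally many nodes in the two copies.

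The rows of $\hat AX$ are distinct, so $\mathcal F_{\rm odd}$ restricts to all of $\mathbb R^V$ on the first copy. So does $\mathcal F_{\rm even}\supseteq B\mathcal F_{\rm odd}$, because $B$ is invertible. Every class therefore has exactly one node in each copy. Thus
$$
\mathcal F_{\rm odd}=\{(f,R'f):f\in\mathbb R^V\},\qquad \mathcal F_{\rm even}=\{(f,Rf):f\in\mathbb R^V\}
$$
for permutation matrices $R,R'$. The inclusion $B\mathcal F_{\rm even}\subseteq\mathcal F_{\rm odd}$ gives $BR=R'B$, and so $\hat AR=R'\hat A$ as above. Since $\mathcal F_{\rm odd}$ contains $(\hat AX,\hat AX')$, we have $\hat AX'=R'\hat AX=\hat ARX$. Hence $X'=RX$. ∎

### C.4 Proof of Theorem 6

If $B$ is singular, there is a $z\ne0$ with $\hat Az=0$, and every GCN has the same output on $X=0$ and $X=z$. If two nodes share a class of $\mathcal C(B,\mathbf 1)$, then every GCN gives them equal outputs on $X=\mathbf 1$, by Corollary 1(i). Both conditions are therefore necessary.

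Assume that both hold. Let $L\ge L_1$, and consider $G\sqcup G$ with features $(X,X')$. Write $\bar v$ for the second copy of $v$. The classes of $\mathcal C(B,\mathbf 1)$ on this graph are the pairs $\{v,\bar v\}$, which are independent sets. By Theorems 3 and 5, $\mathcal F_L$ is $B$-invariant and contains the features. In particular, each of its classes lies inside one of these pairs.

Suppose that $\{v,\bar v\}$ is a class of $\mathcal F_L$. Let $u$ be a neighbor of $v$, and let $a\subseteq\{u,\bar u\}$ be the class of $u$. Then $(B\mathbf 1_a)_{\bar v}=(B\mathbf 1_a)_v=1$, so $\bar u\in a$. By connectivity, every pair $\{u,\bar u\}$ is a class, and hence $X=X'$.

The relation $\sim_L$ is therefore equality on $K\times V$. Theorem 4 gives $\mathcal G_L=C(K,\mathbb R^V)$. ∎
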